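# The Pilot Exponent of Adaptive Two-Way Rate Estimation with Arbitrary Cross Gains Is the Ruzsa–Szemerédi Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pilots a central controller needs to estimate rates and to schedule $N$ interfering links whose direct gains are bounded and whose cross gains are arbitrary. Pilots are adaptive, have polynomially bounded power, and are sent in both directions over a reciprocal channel. Each node feeds back $O(\log N)$ bits per pilot, and computation is unrestricted. For every power allocation, the controller may switch links off and must then promise rates that are delivered and lie at most $\varepsilon$ below the original ones, with at most $\varepsilon N$ exceptions.

We show that, up to factors polynomial in $\varepsilon^{-1}\log N$, the number of pilots lies between the Ruzsa–Szemerédi function and its ordered variant, both taken at matchings of size $\Theta(\varepsilon N)$. As the fixed accuracy $\varepsilon$ tends to zero, the growth exponent of the pilot overhead therefore tends to the Ruzsa–Szemerédi exponent, whose value we do not determine. The same exponent governs finding one feasible schedule whose sum rate is within $\varepsilon N$ of the best schedule with rate margin $\varepsilon$. For small fixed $\varepsilon$, polylogarithmically many pilots suffice for neither task.

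## I. Introduction

Device-to-device (D2D) links can reuse one resource block many times, provided that the scheduler knows which links disturb each other. A network of $N$ links has $N^2$ channel gains, and sounding one transmitter at a time takes $N$ pilot slots.

Schreck, Jung and Stańczak [1] proposed *compressive rate estimation* to reduce this overhead. All transmitters send pilots at once, and a controller infers rates from the quantized superpositions. If each receiver hears $k$ significant transmitters, order $k\log(N/k)$ pilots suffice. Related guarantees also rest on structure, such as bounded degree [2], geometry [3] or a sparsity pattern [4].

However, the controller in [1] has no use for the channel itself. It needs to know which rates it can deliver and which links to activate. This raises the question of how many pilots these tasks require when the interference has no structure at all.

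We show that the question is equivalent to a problem in extremal graph theory. A Ruzsa–Szemerédi (RS) graph is a union of many large induced matchings [6], [7]. Such graphs have been used to design shared channels [8]. Goel, Kapralov and Khanna [9] related them to the size of a subgraph that approximately preserves all matchings of a known graph. An ordered variant bounds the running time of dynamic matching algorithms [10], [11], and Pratt [12] showed that both variants have the same exponent.

### A. Our Contribution

We assume bounded direct gains, adaptive two-way pilots, quantized feedback and unrestricted computation. Section III defines the two tasks, rate estimation with pruning and pairing, each with an additive loss of order $\varepsilon N$.

- **Achievability.** For every matrix of cross gains, both tasks can be solved with a number of pilots bounded by the ordered RS function times a polynomial in $\varepsilon^{-1}\log N$ (Theorem 1). The protocol measures received magnitudes only.
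- **Converse for estimation.** The RS function, times $c\varepsilon/\log N$, is a lower bound. Without reverse pilots, order $N/\log N$ slots are necessary at small $\varepsilon$ (Theorem 2).
- **Converse for pairing.** A single pairing decision has the same pilot exponent as estimating the rates of all power allocations (Theorem 3 and Corollary 1).

Theorem 1 is the main result. The algorithms in [9]–[11] can inspect individual edges, which pilots do not permit. All receivers hear the same pilots, so in a dense network our measurements resolve only a few rows and columns of the channel matrix. Many weak gains can also add up to strong interference. Our protocol never has to find a large matching of interferers. It estimates the aggregate effect of such matchings for all power allocations at once.

Several ingredients are borrowed. Bounding iterations by an ordered RS graph follows [10], [11], and the first part of Theorem 2 adapts the counting argument of [9]. The pilots use hashing [13] and subsampling by magnitude [14], as do matrix–vector algorithms for graphs [5]. We also use Maurey's sampling argument, validation on a second sample as in [15], weight doubling for fractional matchings as in [16], and the binary block method of [17]. Theorem 3 combines Pratt's product with proof checking [19], [20]. Codes were used in [18] to create gaps in communication bounds for independent sets.

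### B. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathcal N=[N]$. The entrywise product is $\circ$, and $\mathbf 1_{\mathcal S}$ is the indicator vector of $\mathcal S$. The *mass* of a matrix is the sum of its entries. We write $a\approx_\zeta b$ if $|a-b|\le\zeta(1+b)$. A *sample of rate $\pi$* contains each element of $\mathcal N$ independently with probability $\pi$. Logarithms are natural unless marked.

Throughout, $N$ is sufficiently large and $N^{-1/3}\le\varepsilon\le1/10$. The positive constants $c,C$ may change from line to line and depend at most on the constant $\Gamma$ below.

## II. System Model

There are $N$ links, each with one transmitter and one receiver. The coefficient from transmitter $j$ to receiver $i$ is $h_{ij}\in\mathbb C$, with gain $x_{ij}=|h_{ij}|^2$. The channel is fixed during the protocol, the noise power is one, and interference is treated as noise. Under a power allocation $p\in[0,1]^N$, link $i$ has rate

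$$
r_i(p)=\log\Big(1+\frac{x_{ii}p_i}{1+I_i(p)}\Big),\qquad I_i(p)=\sum_{j\ne i}x_{ij}p_j .
$$

A schedule $\mathcal S\subseteq\mathcal N$ is identified with $p=\mathbf 1_{\mathcal S}$.

**Assumption 1.** There is a fixed, known $\Gamma\ge1$ with $x_{ii}\le\Gamma$ for all $i$.

The direct gains are otherwise unknown, and the cross gains may be arbitrarily large. Any link may be switched off. In the terms of [1], there are no mandatory cellular users.

**Definition 1** (Feasible schedule). Given requirements $\bar r_i\ge0$, a schedule $\mathcal S$ is *feasible with margin* $\varepsilon$ if $r_i(\mathcal S)\ge\bar r_i+\varepsilon$ for all $i\in\mathcal S$. It is *feasible* if this holds with margin zero.

## III. Rate Estimation Based on Adaptive Measurements

### A. Channel Measurement and Feedback

In each slot the controller chooses a direction and a pilot vector $\phi\in\mathbb C^N$, using all earlier feedback.

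- In a *forward* slot, receiver $i$ observes $\sum_jh_{ij}\phi_j$ plus noise.
- In a *reverse* slot, the receivers send, and transmitter $j$ observes $\sum_ih_{ij}\phi_i$ plus noise.

All noise variables are independent $\mathcal{CN}(0,1)$.

**Assumption 2.** Pilot amplitudes are at most $N^{10}$. After each slot, every listening node reports at most $10\log_2N$ bits, computed from its own observations, without error.

The number 10 may be replaced by any larger constant. Only slots are counted.

### B. Problem Statement

Estimating the rates of every schedule as it stands is too demanding. Suppose that one half $\mathcal V$ of the links interferes with the other half $\mathcal U$ through an arbitrary zero–one matrix. The rates of $\mathcal U\cup\{v\}$ then reveal column $v$, so order $N^2$ feedback bits are needed. But these schedules are wasteful, since switching off $v$ removes all interference. We therefore allow pruning.

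**Definition 2** (Rate estimator with pruning). An *$\varepsilon$-estimator* for a channel assigns to every $p\in[0,1]^N$ a set $\mathcal K(p)\subseteq\mathcal N$ and numbers $\hat r_i(p)$ such that

$$
r_i(p)-\varepsilon\ \le\ \hat r_i(p)\ \le\ r_i\big(p\circ\mathbf 1_{\mathcal K(p)}\big) \tag{1}
$$

holds for all but at most $\varepsilon N$ links $i\in\mathcal N$.

All rates lie in $[0,\Gamma]$, so the estimates may be clipped to this interval. An estimator thus determines the downward closure of the set of achievable rate vectors within $\ell_1$-distance $O(\varepsilon N)$, together with allocations that attain it.

**Definition 3** (Pairing decision). Given the requirements, an *$\varepsilon$-optimal pairing* is a feasible schedule $\mathcal S$ such that

$$
\sum_{i}r_i(\mathcal S)\ge\sum_{i}r_i(\mathcal S^*)-\varepsilon N
$$

for every $\mathcal S^*$ that is feasible with margin $\varepsilon$.

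Here every scheduled link must meet its requirement. Let $M_{\rm est}(N,\varepsilon)$ and $M_{\rm pair}(N,\varepsilon)$ be the least numbers of slots with which a randomized protocol solves the respective task with probability at least $2/3$ on every instance satisfying Assumption 1.

## IV. Pilot Overhead Analysis

### A. Ruzsa–Szemerédi Sequences

A *matching* is a subset of $[n]\times[n]$ with at most one pair in each row and column. Its *rectangle* is the product of its set of rows and its set of columns.

**Definition 4.** Matchings $E_1,\dots,E_t$ form an *RS sequence* if $E_l$ avoids the rectangle of $E_k$ whenever $l\ne k$. They form an *ordered RS sequence* if this holds whenever $l<k$. Let $\mathrm{RS}(n,\rho)$ and $\mathrm{ORS}(n,\rho)$ be the largest lengths of such sequences with all $|E_k|\ge\rho n$.

In both cases the matchings are disjoint, so $\mathrm{RS}\le\mathrm{ORS}\le n^2$. The constructions of [7] and [6] give, for a fixed $\rho_0>0$ and all large $n$,

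$$
\mathrm{RS}(n,\rho_0)\ge n^{c/\log\log n},\qquad \mathrm{RS}\big(n,e^{-C\sqrt{\log n}}\big)\ge cn. \tag{2}
$$

### B. Main Results

All statements are under Assumptions 1 and 2. The proofs are given in Section VI.

**Theorem 1.** Both $M_{\rm est}(N,\varepsilon)$ and $M_{\rm pair}(N,\varepsilon)$ are at most

$$
\Big(\frac{\log N}{\varepsilon}\Big)^{C}\,\mathrm{ORS}(N,c\varepsilon).
$$

The protocols succeed with probability at least $1-1/N$ and use only the magnitudes of the observations.

**Theorem 2.** We have

$$
M_{\rm est}(N,\varepsilon)\ge\frac{c\,\varepsilon}{\log N}\,\mathrm{RS}\big(\lfloor N/2\rfloor,40\varepsilon\big).
$$

If only forward slots are allowed and $\varepsilon\le1/50$, then an $\varepsilon$-estimator requires at least $cN/\log N$ slots.

**Theorem 3.** Fix an integer $d\ge2$ and $\rho\in(0,1]$. There are $\varepsilon_0,C_1>0$ such that, for all large $n$ and all $N\ge n^d\log^{C_1}n$,

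$$
M_{\rm pair}(N,\varepsilon_0)\ge\frac{\varepsilon_0\,n^d}{N\log N}\,\mathrm{ORS}(n,\rho)^{d-1}.
$$

Both converses use only coefficients in $\{0,1\}$. Define the exponent of a function $f$ by

$$
\beta(f)=\sup_{0<\varepsilon\le1/10}\ \limsup_{N\to\infty}\frac{\log f(N,\varepsilon)}{\log N}.
$$

**Corollary 1.**

1. $\beta(M_{\rm est})=\beta(M_{\rm pair})=\beta(\mathrm{RS})$.
2. For some fixed $\varepsilon>0$, both tasks require $N^{c/\log\log N}$ slots.
3. For a suitable $C$ and $\varepsilon=e^{-C\sqrt{\log N}}$, we have $M_{\rm est}(N,\varepsilon)\ge N^{1-o(1)}$.

Thus $N^{o(1)}$ pilots suffice at every fixed accuracy if and only if RS sequences with linear-size matchings have length $N^{o(1)}$. By part 3, no law of the form $\varepsilon\le(\log N)^{C}M^{-c}$ holds for arbitrary cross gains.

### C. Preliminary Results

Set

$$
\delta=\frac{\varepsilon}{\Gamma},\qquad \Lambda=\frac{8}{\delta^2},\qquad \xi=\frac{\varepsilon}{16\Lambda},\qquad B=\frac{400}{\varepsilon},
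$$

and let $G$ be the matrix of clipped gains $g_{ij}=\min\{x_{ij}/\Lambda,1\}$, including the diagonal.

A *window* is a pair $(\mathcal A,\theta)$ with $\mathcal A\subseteq\mathcal N$ and $0<\theta\le1$ such that the submatrix of $\theta G$ on $\mathcal A\times\mathcal A$ has all row and column sums at most $B$. A *mask* is a matrix $\Omega\in[0,1]^{N\times N}$ known to the controller. A list of windows *covers* $\Omega$ if, whenever $\Omega_{ij}>0$, it contains a window $(\mathcal A,\theta)$ with $i,j\in\mathcal A$ and $\theta\ge\Omega_{ij}$.

In Lemmas 1 and 3, $W=G\circ\Omega$, and the controller knows $q\le N^3$ windows that cover $\Omega$.

**Lemma 1.** Let $N^{-5}\le\sigma\le1$, $N^{-3}\le\eta\le1$ and $D\ge1$. Let $R$ be a sample of rate at most $D\sigma$. With $O(qBD\eta^{-2}\log^2N)$ forward slots, the controller obtains numbers $s_{ij}$ such that, with probability at least $1-N^{-7}$,

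$$
\big|s_{ij}-\sqrt{W_{ij}}\big|\le\eta\sqrt\sigma\qquad\text{for all }i\in\mathcal N,\ j\in R .
$$

The same holds for sampled rows with reverse slots.

The next lemma says that sampled columns can imitate every power allocation, even one chosen after seeing the sample.

**Lemma 2.** Let $F\in[0,\sigma]^{n\times N}$ be fixed, with $n\le2N$, and let $N^{-6}\le\gamma\le1$. Let $R$ be a sample of rate $\min\{1,D\sigma\}$, where $D\ge C(\gamma^{-1}\log N)^3$. With probability at least $1-N^{-7}$, for every $p\in[0,1]^N$ there is $y\ge0$ supported on $R$ with

$$
\sum_{i=1}^n\frac{|(Fy)_i-(Fp)_i|}{1+(Fp)_i}\le\gamma n .
$$

**Lemma 3.** Let $N^{-2}\le\zeta\le1/10$. Each of the following takes at most $qB(\zeta^{-1}\log N)^C$ slots and succeeds with probability at least $1-N^{-5}$.

- **(a)** For one given $p\in[0,1]^N$, compute $b$ with $b_i\approx_\zeta(Wp)_i$ for all $i$. The same is possible for $W^T$.
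- **(b)** Compute a map $b$ such that, for every $p\in[0,1]^N$, we have $b_i(p)\approx_\zeta(Wp)_i$ for all but $\zeta N$ indices $i$.

The cost is linear in $q$, although the row sums of $W$ may be as large as $qB$. This is what makes the exponent in Corollary 1 exact.

### D. The Protocol

The controller keeps a mask $\Theta$ and a map $b$ that estimates $p\mapsto Lp$, where $L=G\circ\Theta$. Both start at zero. A subscript $k$ on $\Theta$ or $L$ denotes the state after round $k$. A pair $(i,j)$ is *unexplored* if $\Theta_{ij}<1$. The links that appear usable under $p$ are

$$
\mathcal T(p)=\{i:\ p_i\ge\delta,\ b_i(p)\le\delta/2\}.
$$

Round $k=1,2,\dots$ has three steps.

1. **Select.** Find $p$ such that $\mathcal T(p)\times\mathcal T(p)$ contains a matching of at least $\varepsilon N/4$ unexplored pairs. If there is none, stop.
2. **Probe.** Put $\mathcal A=\mathcal T(p)$ and $\Xi=0$. For $\theta=2^{-\lceil\log_2N\rceil},\dots,\frac14,\frac12,1$ in turn:
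   - Set the entries of $\Xi$ on $\mathcal A\times\mathcal A$ to $\theta$, and record $(\mathcal A,\theta)$.
   - If $\theta<1$, estimate the row and column sums of $G\circ\Xi$ by Lemma 3(a) with $\zeta=1/10$. Remove from $\mathcal A$ every link for which either estimate exceeds $0.4B$.
3. **Update.** Put $\Theta_k=\max\{\Theta_{k-1},\Xi\}$ entrywise. Let $2^a$ be the largest power of two dividing $k$. Apply Lemma 3(b) to the mask $\Theta_k-\Theta_{k-2^a}$ with $\zeta=\xi/(3\log_2N)$. The new map $b$ is the result plus the map held after round $k-2^a$.

A round either explores most of the selected matching or detects much new interference. Each outcome can occur only about as often as an ordered RS sequence is long.

## V. Conclusion

With bounded direct gains and adaptive two-way pilots, the pilot exponent of rate estimation with pruning, and of pairing, is the Ruzsa–Szemerédi exponent. A protocol with a smaller exponent would bound the density of RS graphs, and any upper bound on their exponent yields a protocol.

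We have not determined this exponent, so we do not claim that Theorem 1 beats $N$ slots in the worst case. The guarantees are additive and are informative when a constant fraction of the links can be active. The protocol uses exhaustive search, high peak pilot power and a large power of $\varepsilon^{-1}\log N$. Mandatory cellular users, and a version of Theorem 1 with RS in place of ORS, are left for future work.

## VI. Proofs

We use the following form of Bernstein's inequality. If $Z$ is a sum of independent variables in $[0,1/D]$, $\mu\ge\mathbb EZ$ and $0<\eta\le1$, then

$$
\Pr\{|Z-\mathbb EZ|>\eta\mu\}\le2e^{-\eta^2\mu D/3}. \tag{3}
$$

### A. Proof of Lemma 1

Assign each positive entry of $\Omega$ to a window that covers it, and treat the windows one at a time. Fix $(\mathcal A,\theta)$ and put $\tau=\eta^2\sigma/(4\theta)$.

If $\tau\ge1/4$, the assigned entries satisfy $W_{ij}\le\theta\le\eta^2\sigma$, and $s_{ij}=0$ works. Otherwise it suffices to estimate $\sqrt{g_{ij}}$ within $2\sqrt\tau$ for $i\in\mathcal A$ and $j\in\mathcal A\cap R$. Multiplying by $\sqrt{\Omega_{ij}}\le\sqrt\theta$ then gives the claim.

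For $i\in\mathcal A$, the sum $\sum_{l\in\mathcal A\cap R}\min\{g_{il}/\tau,1\}$ has mean at most $D\sigma B/(\theta\tau)=4BD/\eta^2$. By (3), all these sums are at most $Z=CBD\eta^{-2}\log N$, except with probability $N^{-11}$. Condition on such an $R$.

In each slot, every $l\in\mathcal A\cap R$ transmits independently with probability $1/(20Z)$, with a random sign and amplitude $\alpha=\sqrt{20/\tau}$. Receiver $i$ observes $y_i$ and reports $\min\{|y_i|/(\alpha\sqrt\Lambda),1\}$, quantized with step $\sqrt\tau$. Since $\tau\ge N^{-12}$, Assumption 2 is respected.

Suppose that $j$ transmits. There are at most $Z$ indices $l\in\mathcal A\cap R$ with $g_{il}\ge\tau$, so one of them other than $j$ transmits with probability at most $1/20$. The remaining gains are not clipped. Their contribution to $y_i/(\alpha\sqrt\Lambda)$, together with the noise, has second moment at most $\tau/20+\tau/20$.

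By Markov's inequality, the report is therefore within $2\sqrt\tau$ of $\sqrt{g_{ij}}$ with probability at least $0.85$. Use $CZ\log N$ slots, and take the median over those in which $j$ transmits. By (3), all medians are accurate except with probability $N^{-11}$. A union bound over the windows finishes the proof. The reverse direction is symmetric. ∎

### B. Proof of Lemma 2

If the rate is one, take $y=p$. Otherwise, by linear programming duality, the minimum of the left side over $y$ equals

$$
\max\Big\{\langle w,Fp\rangle:\ |w_i|\le\frac1{1+(Fp)_i}\ \text{for all }i,\quad (F^Tw)_j\le0\ \text{for all }j\in R\Big\}.
$$

Fix such a $w$, and put $\varphi=F^Tw$ and $\psi=F^T|w|$. Then

$$
|\varphi_j|\le\psi_j\le\sigma n,\qquad \sum_jp_j\psi_j\le n .
$$

We must show that $\sum_jp_j\varphi_j\le\gamma n$. Columns with $\psi_j\le\gamma n/(4N)$ contribute at most $\gamma n/4$. Columns with $\varphi_j\le\gamma\psi_j/2$ contribute at most $\gamma n/2$. Call the other columns *bad*, and divide them into $O(\log N)$ classes $\lambda/2<\psi_j\le\lambda$, where $\lambda=\sigma n2^{-a}$ and $a\ge0$.

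Fix $\lambda$ and put $s=\lceil C(\sigma n/\lambda)\gamma^{-2}\log N\rceil$. Draw $s$ rows uniformly and independently, and keep a drawn row $i$ with probability $|w_i|$. Let $\tilde\psi$ be $n/s$ times the sum of the kept rows of $F$. Define $\tilde\varphi$ in the same way, with each row multiplied by the sign of $w_i$. Applying (3) separately to the two signs shows that some outcome satisfies

$$
|\tilde\varphi_j-\varphi_j|,\ |\tilde\psi_j-\psi_j|\le\frac{\gamma}{40}(\psi_j+\lambda)\qquad\text{for all }j .
$$

For this outcome let

$$
Y=\{j:\tilde\psi_j\le2\lambda,\ \tilde\varphi_j>\gamma\lambda/8\}.
$$

Every bad column of the class has $\varphi_j>\gamma\lambda/4$ and hence lies in $Y$. Conversely, $j\in Y$ implies $\psi_j\le3\lambda$ and $\varphi_j>\gamma\lambda/8-\gamma\lambda/10>0$. Thus $Y\cap R=\emptyset$.

For each $\lambda$ there are at most $(2n+1)^s$ possible sets $Y$, and this family does not depend on $p$, $w$ or $R$. A fixed $Y$ avoids $R$ with probability at most $e^{-D\sigma|Y|}$. Hence, with probability at least $1-N^{-7}$, in all classes every such set that avoids $R$ has size at most $Cs\log N/(D\sigma)$.

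On this event each class contributes at most $\lambda|Y|\le Cn\log^2N/(\gamma^2D)$. By the choice of $D$, all classes together contribute at most $\gamma n/4$. ∎

### C. Proof of Lemma 3

*Layers.* Put $\eta=c\zeta/\log N$ with $c$ small. Let $\sigma$ range over $\frac12,\frac14,\dots,\sigma_0$, where $\eta/(2N)<\sigma_0\le\eta/N$. For $u\ge0$, let $f_\sigma(u)$ be the length of $[\sigma,2\sigma]\cap[0,u^2]$, and put $f_\sigma(u)=0$ for $u<0$. This function is nondecreasing with values in $[0,\sigma]$. The sum $\sum_\sigma f_\sigma(u)$ is at most $u^2$, and for $u\in[0,1]$ it is at least $u^2-\sigma_0$.

For each $\sigma$ and $m\in\{\pm1,\pm3\}$, define the deterministic matrix

$$
F^{(m)}_{ij}=f_\sigma\big(\sqrt{W_{ij}}+m\eta\sqrt\sigma\big).
$$

These entries lie between $f_\sigma((1-6\eta)\sqrt{W_{ij}})$ and $f_\sigma((1+6\eta)\sqrt{W_{ij}})$. Indeed, all these numbers vanish if $W_{ij}\le\sigma/4$, and otherwise $3\eta\sqrt\sigma\le6\eta\sqrt{W_{ij}}$. Therefore

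$$
(1-6\eta)^2(Wp)_i-\eta\le\sum_\sigma(F^{(-3)}p)_i\le\sum_\sigma(F^{(3)}p)_i\le(1+6\eta)^2(Wp)_i. \tag{4}
$$

Say that a number $z$ *$\eta$-fits* $[u,v]$ if

$$
(1-\eta)(1+u)\le1+z\le(1+\eta)(1+v).
$$

For each $\sigma$ we find a vector $z$ such that

$$
z_i\quad 5\eta\text{-fits}\quad\big[(F^{(-3)}p)_i,\ (F^{(3)}p)_i\big]. \tag{5}
$$

This will hold for all $i$ in part (a), and for all but $10\eta N$ indices in part (b). There are $O(\log N)$ layers, so by (4) the sum of these vectors is the required $b$. Each layer will fail with probability $O(N^{-7})$.

*Part (a).* Fix $\sigma$. Put $D=C(\eta^{-2}\log N)^3$, and take a sample $R$ of rate $\pi=\min\{1,D\sigma\}$. Lemma 1 gives numbers $P_{ij}=f_\sigma(s_{ij})$ with

$$
F^{(-1)}_{ij}\le P_{ij}\le F^{(1)}_{ij}\qquad(j\in R).
$$

Put $z_i=\pi^{-1}\sum_{j\in R}P_{ij}p_j$. If $\pi=1$, then (5) is immediate. Otherwise it follows from (3), applied to the sampled sums of $F^{(-1)}$ and $F^{(1)}$.

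*Part (b): the decoder.* Take in addition an independent sample $R'$ of rate $\pi'=\min\{1,D'\sigma\}$, where $D'=CD\eta^{-1}\log N$. Lemma 1 in reverse gives numbers $s'_{ij}$ for $i\in R'$. Put $Q^\pm_{ij}=f_\sigma(s'_{ij}\pm2\eta\sqrt\sigma)$. On these rows,

$$
F^{(-3)}\le Q^-\le F^{(-1)},\qquad F^{(1)}\le Q^+\le F^{(3)} .
$$

Given $p$, the controller chooses $y\ge0$ supported on $R$ such that $(Py)_i$ $\eta$-fits $[(Q^-p)_i,(Q^+p)_i]$ for all but $2\eta|R'|$ rows of $R'$. It outputs $z=Py$.

Such a $y$ exists for every $p$. To see this, stack $F^{(-1)}$ and $F^{(1)}$, both restricted to the rows $R'$. This matrix is independent of $R$, so Lemma 2 applies with $\gamma=\eta^2$. It gives $y$ such that both relations $(F^{(\pm1)}y)_i\approx_\eta(F^{(\pm1)}p)_i$ hold for all but $2\eta|R'|$ rows. The entrywise inequalities for $P$ and $Q^\pm$ show that these rows fit.

*Part (b): unsampled rows.* If $\pi'=1$, we are done. Otherwise $\pi=D\sigma<1$ and $\pi N\ge D\eta/2\ge C\log N$. By (3), we may assume that $|R|\le2\pi N$ and $|R'|\le2\pi'N$.

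For every $p$ there is a set $J$ with $|J|\le2\pi N$ such that $\tilde p=\pi^{-1}\mathbf 1_J$ satisfies

$$
(F^{(\pm3)}\tilde p)_i\approx_\eta(F^{(\pm3)}p)_i\qquad\text{for all }i .
$$

Indeed, include each $j$ with probability $\pi p_j$, and use (3) and Markov's inequality.

Let $Y(J,y)$ be the set of rows for which $(Py)_i$ does not $3\eta$-fit $[(F^{(-3)}\tilde p)_i,(F^{(3)}\tilde p)_i]$. Rows outside $Y(J,y)$ satisfy (5). Rows in $Y(J,y)\cap R'$ fail the decoder's test, so for the chosen $y$,

$$
|Y(J,y)\cap R'|\le4\eta\pi'N. \tag{6}
$$

Condition on $R$ and $P$, which are independent of $R'$. For fixed $J$, the set $Y(J,y)$ is determined by the signs of $2N$ affine functions of $y\in\mathbb R^{|R|}$. These have at most $(4N+1)^{|R|}$ sign patterns. So there are at most $e^{C\pi N\log N}$ sets $Y(J,y)$ in total.

By the Chernoff bound, a fixed set of size at least $10\eta N$ satisfies (6) with probability at most $e^{-\eta\pi'N}$. The choice of $D'$ permits a union bound. Hence, except with probability $N^{-7}$, we have $|Y(J,y)|<10\eta N$ for every $p$.

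The slot count follows from Lemma 1, since $D'$ and $1/\eta$ are polynomial in $\zeta^{-1}\log N$. ∎

### D. Proof of Theorem 1

The argument for the estimator needs only $\varepsilon\ge N^{-1/2}$. Abort the protocol if it completes more than

$$
t_0=17\,\mathrm{ORS}(N,\varepsilon/1600)\le17N^2
$$

rounds. It then makes $O(N^2\log N)$ calls to Lemma 3, each with fresh randomness. We show below that the hypotheses of each call hold if all earlier calls succeeded. So all calls succeed with probability at least $1-1/N$, and we work on this event.

*1) The probe step.* We claim that $G\circ\Xi$ always has row and column sums at most $B$. Initially they are at most one. A link that stays in $\mathcal A$ has both sums at most $(0.4B+0.1)/0.9\le B/2$, and the next level at most doubles them. The sums of a removed link never change again. This proves the claim.

In particular, every recorded pair is a window, and these windows cover $\Xi$. Moreover, every removed link has a row or column sum of at least $(0.4B-0.1)/1.1\ge B/3$.

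*2) The update step.* The mask $\Theta_k-\Theta_{k-2^a}$ is covered by the $O(2^a\log N)$ windows of the last $2^a$ rounds. The map $b$ is a sum of at most $3\log_2N$ estimates, whose nonnegative target matrices add up to $L$. Hence, for every $p$,

$$
b_i(p)\approx_\xi(Lp)_i \tag{7}
$$

for all but $\xi N$ links. Call the links that satisfy (7) *regular* for $p$. Since $\xi\le\delta/8$, a regular link has the following two properties:

$$
(Lp)_i\le\delta/4\ \Longrightarrow\ b_i(p)\le\delta/2, \tag{8}
$$

$$
b_i(p)\le\delta/2\ \Longrightarrow\ (Lp)_i<\delta\ \Longrightarrow\ \sum_{j\in\mathcal T(p)}L_{ij}<1. \tag{9}
$$

*3) Rounds with few removals.* Suppose that a round removes at most $\varepsilon N/16$ links. Each link occurs in at most two pairs of the selected matching. So at least $\varepsilon N/8$ of its pairs lie in $\mathcal A\times\mathcal A$ for the final $\mathcal A$.

This whole square becomes explored, and all matchings selected later avoid it. In reverse order, these submatchings form an ordered RS sequence. There are therefore at most $\mathrm{ORS}(N,\varepsilon/8)$ such rounds.

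*4) Rounds with many removals.* Suppose that round $k$ removes more than $\varepsilon N/16$ links. By step 1, $G\circ\Xi$ has mass at least $\frac12\cdot\frac B3\cdot\frac{\varepsilon N}{16}>4N$.

Let $\mathcal T_k$ be the selected set, and let $\mathcal U_k\subseteq\mathcal T_k$ consist of its links that were regular at selection time. The other rows carry mass at most $\xi NB\le2N$. By (9),

$$
L_{k-1}\ \text{has mass at most }N\text{ on }\mathcal U_k\times\mathcal T_k . \tag{10}
$$

The increment $\Delta_k=L_k-L_{k-1}$ is nonnegative and satisfies $G\circ\Xi-L_{k-1}\le\Delta_k\le G\circ\Xi$. So it has mass at least $N$ on $\mathcal U_k\times\mathcal T_k$, and its row and column sums are at most $B$.

Put $m=\lfloor N/B\rfloor\ge N/(2B)$. Restrict $\Delta_k/B$ to $\mathcal U_k\times\mathcal T_k$ and scale it down to mass $m$. By integrality of bipartite flows, the result is a convex combination of matchings of size $m$. Thus there is a random matching $E_k\subseteq\mathcal U_k\times\mathcal T_k$ of size $m$ with

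$$
\Pr\{(i,j)\in E_k\}\le(\Delta_k)_{ij}/B .
$$

Draw these matchings independently, and retain each with probability $1/8$. By (10), the expected number of pairs of earlier retained matchings in $\mathcal U_k\times\mathcal T_k$ is at most $N/(8B)\le m/4$. So with probability at least $1/16$, $E_k$ is retained and there are at most $m/2$ such pairs. In this case, delete from $E_k$ the rows of those pairs.

The resulting matchings have size at least $m/2\ge\varepsilon N/1600$ and form an ordered RS sequence. Taking expectations, there are at most $16\,\mathrm{ORS}(N,\varepsilon/1600)$ rounds of this type. Hence the protocol stops without aborting.

*5) The estimator.* After stopping, apply Lemma 3(a) with $\zeta=\xi$ and the all-ones allocation to the diagonal mask that equals one where $\Theta_{ii}=1$. This determines each such $x_{ii}$ within $2\xi\Lambda=\varepsilon/8$.

Given $p$, take a maximal matching of unexplored pairs in $\mathcal T(p)\times\mathcal T(p)$. Remove all links that occur in it, and call the remaining set $\mathcal K=\mathcal K(p)$. By the stopping rule, $|\mathcal T(p)\setminus\mathcal K|\le\varepsilon N/2$. By maximality, $\Theta=1$ on $\mathcal K\times\mathcal K$.

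For a regular $i\in\mathcal K$, put

$$
\tilde I_i=\Lambda(Lp)_i-x_{ii}p_i,\qquad \tilde r_i=\log\Big(1+\frac{x_{ii}p_i}{1+\tilde I_i}\Big).
$$

By (9), no gain $g_{ij}$ with $j\in\mathcal K$ is clipped. Also $\Lambda L_{ij}\le x_{ij}$ for all $j$. Thus $I_i(p\circ\mathbf 1_{\mathcal K})\le\tilde I_i\le I_i(p)$, which gives

$$
r_i(p)\le\tilde r_i\le r_i(p\circ\mathbf 1_{\mathcal K}). \tag{11}
$$

The controller knows $x_{ii}$ within $\varepsilon/8$ and, by (7), $\tilde I_i$ within $\varepsilon/4$. The rate is 1-Lipschitz in each of these nonnegative quantities. So it can compute $\tilde r_i$ within $\varepsilon/2$. Subtracting $\varepsilon/2$ and clipping to $[0,\Gamma]$ gives $\hat r_i\in[\tilde r_i-\varepsilon,\tilde r_i]$. The controller applies this formula to all $i\in\mathcal K$, and (1) holds for the regular ones.

For $i\notin\mathcal K$, put $\hat r_i=0$. Then (1) can fail only if $r_i(p)>\varepsilon$. In that case $p_i\ge\delta$ and $I_i(p)\le1/\delta$, so

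$$
(Lp)_i\le\frac{\Gamma+1/\delta}{\Lambda}\le\frac\delta4 . \tag{12}
$$

By (8), such a link is irregular or lies in $\mathcal T(p)\setminus\mathcal K$. Altogether, (1) fails for at most $\xi N+\varepsilon N/2\le\varepsilon N$ links.

*6) Cost.* Over rounds $k\le t_0+1$, the numbers $2^a$ sum to $O(t_0\log N)$. Each probe step makes $O(\log N)$ calls with $O(\log N)$ windows. By Lemma 3, the total number of slots is at most $t_0(\varepsilon^{-1}\log N)^C$.

*7) Pairing.* Run the above with $\varepsilon'=\varepsilon/(10\Gamma)$ in place of $\varepsilon$. Choose the schedule $\mathcal S$ that maximizes

$$
V(\mathcal S)=\sum_{i:\ \hat r_i(\mathcal S)\ge\bar r_i+\varepsilon/2}\hat r_i(\mathcal S).
$$

If $\mathcal S^*$ is feasible with margin $\varepsilon$, then (1) gives

$$
V(\mathcal S)\ge V(\mathcal S^*)\ge\sum_ir_i(\mathcal S^*)-2\Gamma\varepsilon'N .
$$

Now estimate $L\mathbf 1_{\mathcal S}$ afresh by Lemma 3(a) with $\zeta=\xi$. The result $b'$ satisfies (7) for every link. Compute $\hat r'_i$ from $b'$ as in step 5. Output the links $i\in\mathcal K(\mathcal S)$ with $b'_i\le\delta/2$ and $\hat r'_i\ge\bar r_i$.

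For each of these links, the conclusions of (9) and (11) hold. Switching off further links only raises the remaining rates, so the output is feasible.

A regular link counted in $V(\mathcal S)$ has $\tilde r_i\ge\hat r_i\ge\bar r_i+\varepsilon/2>\varepsilon'$. The computation in (12) then gives $b'_i\le\delta/2$, and $\hat r'_i\ge\tilde r_i-\varepsilon'\ge\bar r_i$. So this link is output and achieves at least $\hat r_i$. Irregular links contribute at most $\Gamma\varepsilon'N$ to $V(\mathcal S)$. The total loss is at most $3\Gamma\varepsilon'N\le\varepsilon N$. ∎

### E. Proof of Theorem 2

For large $m$, there is a family $\mathcal C_m$ of at least $2^{cm}$ subsets of $[m]$ with $|a\setminus a'|\ge m/8$ for all distinct $a,a'\in\mathcal C_m$. To obtain it, take a Gilbert–Varshamov code of length $\lfloor m/2\rfloor$ and relative distance $0.3$, and append to each word its complement.

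Put $n=\lfloor N/2\rfloor$, and take disjoint sets $\mathcal U,\mathcal V$ of $n$ links each. All direct coefficients are one, and unspecified cross coefficients are zero.

*First bound.* Let $E_1,\dots,E_t\subseteq\mathcal U\times\mathcal V$ be an RS sequence whose matchings have size $m=\lceil40\varepsilon n\rceil$. For $(a_1,\dots,a_t)\in\mathcal C_m^t$, define a channel as follows. The $l$th pair $(u,v)$ of $E_k$ has $h_{uv}=1$ exactly when $l\notin a_k$.

Take two such channels with $a_k\ne a'_k$, and let $\mathcal S$ consist of the endpoints of the pairs of $E_k$ indexed by $a_k$. In the first channel, every link of $\mathcal S$ has rate $\log2$. In the second, $\mathcal S$ contains at least $m/8$ disjoint interfering pairs. After any pruning, one link of each pair has rate at most $\log(3/2)<\log2-\varepsilon$.

An estimator valid for both channels would thus force $m/8\le2\varepsilon N$, which is false. So each estimator is valid for at most one of these channels.

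Fix all randomness and noise so that the protocol succeeds on at least two thirds of them. With $M$ slots, its output is determined by $O(MN\log N)$ feedback bits. Hence $MN\log N\ge cmt$, which is the claim.

*Forward slots.* For $a\in\mathcal C_n$, viewed as a subset of $\mathcal V$, put $h_{uv}=1$ for all $u\in\mathcal U$ and $v\in\mathcal V\setminus a$. The schedule $\mathcal U\cup a$ is free of interference. In the channel of $a'\ne a$, any pruning either switches off all of $a\setminus a'$ or leaves all of $\mathcal U$ with rate at most $\log(3/2)$. Since $n/8>2\varepsilon N$, a valid estimator identifies $a$.

Given the past, a forward slot depends on $a$ only through $\sum_{v\in\mathcal V\setminus a}\phi_v$. This number has modulus at most $N^{11}$ and is observed $n$ times in unit Gaussian noise. The slot therefore conveys at most $\log(1+nN^{22})$ nats about a uniformly random $a$. Fano's inequality gives $M\ge cN/\log N$. ∎

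### F. Proof of Theorem 3

In this proof, constants may depend on $d$ and $\rho$. We use three published results.

- **Assignment testers** (Dinur [20], building on Ben-Sasson and Sudan). There are a finite alphabet $\Sigma$ and $c_0>0$ with the following property. Every Boolean circuit of size $s$ has a system of at most $s(\log s)^{O(1)}$ two-variable constraints on its input bits and on auxiliary $\Sigma$-valued variables. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input part has relative distance $\alpha$ from the accepted inputs violates at least a fraction $c_0\alpha$ of the constraints.
- **Codes** [21]. There are binary codes of constant rate and constant relative distance with encoding circuits of linear size.
- **Disjointness** [22]. Deciding whether two subsets of $[\ell]$, held by two parties, intersect takes $\Omega(\ell)$ bits of randomized communication at error $1/3$.

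*1) Product.* This step is due to Pratt [12]. Let $E_1,\dots,E_t$ be an ordered RS sequence with $t=\mathrm{ORS}(n,\rho)$ and matchings of size $\lceil\rho n\rceil$. Put $\nu=n^d$. For $\mathbf k\in[t]^d$, the product $E_{\mathbf k}=E_{k_1}\times\dots\times E_{k_d}$ is a matching in $[\nu]\times[\nu]$ of size $m\ge\rho^d\nu$.

If $E_{\mathbf l}$ meets the rectangle of $E_{\mathbf k}$, then $\mathbf l\ge\mathbf k$ coordinatewise. So the tuples with any fixed coordinate sum form an RS sequence. The most frequent sum gives a set $\mathcal I$ of at least $t^{d-1}/d$ tuples. In particular,

$$
\mathrm{RS}(n^d,\rho^d)\ge\mathrm{ORS}(n,\rho)^{d-1}/d. \tag{13}
$$

*2) A small circuit.* Appending complements to a code from [21] gives a map $\mathrm{Enc}$ from subsets of $[\ell]$ to subsets of $[m]$. It has $\ell\ge cm$ and $|\mathrm{Enc}(a)\setminus\mathrm{Enc}(a')|\ge cm$ for $a\ne a'$. Let $\chi(\mathbf k,a)\in\{0,1\}^{2\nu}$ mark the rows and columns of the pairs of $E_{\mathbf k}$ indexed by $\mathrm{Enc}(a)$.

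Consider a circuit with $O(\nu)$ input bits $(\mathbf k,a,b,y,z)$ that accepts exactly when

$$
\mathbf k\in\mathcal I,\qquad a\cap b\ne\emptyset,\qquad y=\chi(\mathbf k,a),\qquad z=\chi(\mathbf k,b).
$$

It can be built with size $\nu\log^{O(1)}n$. The base matchings contain at most $n^2\le\nu$ pairs in total, so the circuit can look up $E_{k_1},\dots,E_{k_d}$ and list their product. It then compares the selected endpoints with the supports of $y$ and $z$ using sorting networks. Apply the assignment tester to this circuit.

*3) The network.* Repeat all constraints equally often, so that their number lies between $cN$ and $N/(2|\Sigma|^2)$. This is possible for large $C_1$. Form groups of links as follows.

- Each constraint gives one group, with one link for each assignment to its variables that satisfies it.
- Each of the $4\nu$ bits of $y$ and $z$ gives $\lfloor N/(16\nu)\rfloor$ groups of two links, one for each value of the bit.

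These links have direct gain one. Any remaining links have all gains zero. Two links *conflict*, meaning $h_{ij}=h_{ji}=1$, if they give different values to some variable.

Alice holds subsets $(a_{\mathbf k})_{\mathbf k\in\mathcal I}$ of $[\ell]$. Whenever $l\notin\mathrm{Enc}(a_{\mathbf k})$, she takes the two bits of $y$ that belong to the $l$th pair of $E_{\mathbf k}$. She makes all value-one links in the groups of the first bit conflict with all those of the second. Bob does the same with $(b_{\mathbf k})$ and $z$. All other cross coefficients are zero.

Set $\bar r_i=1/2$. Since $\log(3/2)<1/2<\log2-1/10$, the feasible schedules are exactly the conflict-free sets of grouped links. They have margin $1/10$ and rate $\log 2$ per link. Each contains at most one link from each group.

*4) The gap.* Suppose that $a_{\mathbf k}\cap b_{\mathbf k}\ne\emptyset$ for some $\mathbf k$. Extend the corresponding accepted input to a satisfying assignment, and take the consistent link from every group. By the RS property, none of the added conflicts occurs. So some feasible schedule meets all groups.

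Now suppose that $a_{\mathbf k}\cap b_{\mathbf k}=\emptyset$ for all $\mathbf k$, and let a feasible schedule miss $u$ groups. It defines a partial assignment, which we extend arbitrarily. At most $u$ constraints are violated. So the input part differs from some accepted input $(\mathbf k,a,b,y,z)$ in $O(u\nu/N)$ bits. In addition, only $O(u\nu/N)$ bits of $y$ and $z$ have all their groups missed. Call the bits of either kind *damaged*.

Since $a\cap b\neq\emptyset$, we have $a\ne a_{\mathbf k}$ or $b\ne b_{\mathbf k}$. Assume the former. Then $y$ marks both ends of at least $cm$ disjoint pairs on which Alice placed conflicts. Each of these pairs has a damaged bit, as otherwise the schedule would contain a conflict. Hence $u\ge cmN/\nu\ge cN$.

For small $\varepsilon_0$, the size of an $\varepsilon_0$-optimal pairing therefore decides disjointness on $|\mathcal I|\ell$ elements.

*5) Simulation.* Alice's input affects only the rows and columns of links in the groups of $y$. Bob's affects only those of links in the groups of $z$. So each node can be simulated by one of them. They run the controller with shared randomness and exchange the reports, at a cost of $O(MN\log N)$ bits. Thus

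$$
MN\log N\ge c|\mathcal I|\ell\ge c\,t^{d-1}n^d .
$$

Decreasing $\varepsilon_0$ absorbs the constant. ∎

### G. Proof of Corollary 1

Letting $d\to\infty$ in (13) gives $\beta(\mathrm{RS})=\beta(\mathrm{ORS})$. By Theorem 1, both pilot exponents are at most this value. Theorem 2 gives the reverse inequality for estimation. Theorem 3 with $N=\lceil n^d\log^{C_1}n\rceil$ gives $\beta(M_{\rm pair})\ge\frac{d-1}{d}\beta(\mathrm{ORS})$ for every $d$. This proves part 1.

Part 2 follows by inserting the first bound of (2) into Theorem 2, and into Theorem 3 with $d=2$ and the largest admissible $n$. Part 3 follows by inserting the second bound of (2) into Theorem 2. ∎
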